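# The Price of Congruence in Testing a Large Number of Composite Null Hypotheses With Correlated Test Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Pleiotropy and replication studies test many composite null hypotheses, each with a set of $K$ z-statistics. An analysis is congruent if it never rejects one set while retaining another that is more extreme in the same directions. Sun, McCaw, and Lin showed that their conditionally symmetric multidimensional Gaussian mixture model (csmGmm) is congruent for independent statistics, and they asked how far this can be extended under correlation. We determine the worst-case cost of any such extension.

We consider a growing number of independent Gaussian sets with fixed $K$ and a known, nonsingular correlation matrix. Effects obey the csmGmm symmetry and ordering constraints, alternatives grow in number and strength, and some procedure recovers them consistently. Except at finitely many sample-size multiples, we find the exact limiting power that congruent procedures with knowledge of the model can guarantee at vanishing false discovery rate.

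When partial correlations are nonnegative, the sample-size factor needed for full power is $1/(1-\rho_*^2)$, where $\rho_*$ is the largest canonical correlation between complementary groups of statistics. For pleiotropy, the factor needed to guarantee any power over all correlation matrices is $1/\sin^2(\pi/K)$, and no factor guarantees more than $2^{1-K}$. The lower bounds are finite csmGmms in which a data-driven procedure with finite-sample false discovery rate control has power tending to one.

**Keywords:** Composite null; Lower bound; Monotone test; Pleiotropy; Replication analysis

## 1 Introduction

Genetic studies often ask whether a variant is associated with every one of several traits, or whether its effect has the same direction in every one of several studies. Both questions lead to a composite null hypothesis for each variant. The statistics for one variant are frequently correlated, because the traits are measured in one biobank or the studies share controls.

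A standard approach ranks variants by local false discovery rate (lfdr) under a two-group model (Efron 2008; Heller and Yekutieli 2014). This ranking is optimal when the model is known (Sun and Cai 2007). However, Sun, McCaw, and Lin (2023) observed that fitted lfdr-values often rank a variant above another whose z-statistics are all more extreme. They called such results incongruous and introduced the csmGmm to exclude them. Their pleiotropy guarantee is complete for independent statistics. Under correlation it covers two statistics and holds only beyond certain cutoffs. They left open the treatment of larger correlated sets, and they asked which constraints could be weakened without losing performance or interpretability.

Monotonicity requirements have a long history for a single composite null. The test based on the least significant statistic is optimal among monotone tests in standard settings (Lehmann 1952; Laska and Meisner 1989). Nonmonotone tests can improve on it (Berger 1989), but the gains lie mainly where power is low, and their value is disputed (Perlman and Wu 1999; Wang and Owen 2019). Correlation can make likelihood ratio tests nonmonotone (Silvapulle 1997), and Li and Dong (2026) recently found minimax-regret monotone procedures for two correlated claims. In large-scale testing, the methods of Dai et al. (2022) and Liu and Lin (2026) threshold the largest p-value and are therefore congruent. The minimax theory of the latter concerns error rate estimation with independent statistics. To our knowledge, no earlier work determines how much power or sample size congruence itself costs.

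This paper makes three contributions, all in the asymptotic setting of Section 2. First, we prove matching upper and lower bounds on the worst-case power of congruent procedures for every nonsingular correlation matrix. The lower bound covers all procedures, so no new density model or fitting algorithm can avoid it.

Second, we evaluate the bounds. Congruence can cost half of the power in a pleiotropy study of two correlated traits, and all of the power with three. In a replication analysis of ten studies with common correlation $1/2$, congruent procedures can remain powerless after the sample size is tripled. The extreme case for pleiotropy is governed by Fejes Tóth's zone conjecture, proved by Jiang and Polyanskii (2017).

Third, we examine two relaxations. We find the worst-case exponent for the number of incongruous decisions that a consistent analysis must make. We also show that an arbitrarily small relative violation of the csmGmm ordering constraint makes the worst-case cost unbounded, even under independence.

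Our examples use the sparse calibration of Donoho and Jin (2004), with a consistency criterion like those of Arias-Castro and Chen (2017) and Abraham et al. (2024). The gain that congruent procedures miss is related to the gain from the precision matrix in Hall and Jin (2010).

Section 2 describes the models. Section 3 states the bounds and their extensions, and Section 4 gives the data-driven benchmark. Section 5 treats equicorrelated designs, and Section 6 is a discussion. All proofs are in the Supplementary Material.

## 2 Models for Pleiotropy and Replication

### 2.1 Test Statistics and Hypotheses

Fix $K\ge2$ and a known positive definite $K\times K$ correlation matrix $\Sigma$. We observe

$$
Z_j=\sqrt t\,\theta_j+\varepsilon_j,\qquad \theta_j\sim G,\qquad \varepsilon_j\sim N(0,\Sigma),\qquad j=1,\dots,J,
$$

where all the $\theta_j$ and $\varepsilon_j$ are independent. The number $t\ge1$ is the relative sample size, and $t=1$ is the original study.

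Set $j$ is an alternative if $\operatorname{sign}(\theta_j)\in\mathcal H_a$, and it is null otherwise. For pleiotropy, $\mathcal H_a=\{-1,1\}^K$. For replication, $\mathcal H_a=\{\mathbf 1,-\mathbf 1\}$, where $\mathbf 1=(1,\dots,1)^T$. Mediation has the pleiotropy form with $K=2$ and $\Sigma=I_2$. Results apply to both designs unless one is named.

Absolute values and inequalities of vectors are coordinatewise. We write $x\circ y$ for the coordinatewise product and $e_k$ for the $k$th coordinate vector. Let $\Omega=\Sigma^{-1}$, $\langle x,y\rangle=x^T\Omega y$, and $\|x\|^2=\langle x,x\rangle$. The partial correlations are $r_{kl}=-\Omega_{kl}/(\Omega_{kk}\Omega_{ll})^{1/2}$ for $k\ne l$.

A *model* is a sequence of distributions $G=G_J$, with alternative probability $\tau=\tau_J$, that satisfies three conditions.

- **(C1) Symmetry.** $G$ is invariant under a change of sign in any coordinate.
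- **(C2) Ordering.** For some vector $a=a_J$, almost surely $|\theta_j|\le a$ for null sets and $|\theta_j|\ge a$ for alternative sets.
- **(C3) Growth.** As $J\to\infty$, we have $J\tau\to\infty$, and $\min_k|\theta_{jk}|\to\infty$ in probability given that set $j$ is an alternative.

For finitely supported $G$, (C1) and (C2) are the constraints of Sun et al. (2023). We call a model a *csmGmm* if its number of support points is bounded in $J$. For replication, (C1) and (C2) force a single alternative magnitude vector, as in their r-csmGmm.

### 2.2 Congruent Procedures

A procedure selects sets to reject. It may be randomized, and it may use all the data as well as $G$, $\Sigma$, and $t$. Let $V$ and $S$ count false and true rejections, and let $J_a$ count alternatives. Define

$$
\mathrm{FDR}=E\left\{\frac{V}{\max(V+S,1)}\right\},\qquad \mathrm{Power}=E\left\{\frac{S}{\max(J_a,1)}\right\}.
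$$

A sequence of procedures is *consistent* if $\mathrm{FDR}\to0$ and $\mathrm{Power}\to1$. A model is *resolvable* if a consistent sequence exists at $t=1$.

**Definition.** Write $x\preceq y$, and say that $y$ dominates $x$, if $\operatorname{sign}(x)=\operatorname{sign}(y)$ and $|x|\le|y|$. The decision for set $j$ is *incongruous* if $j$ is retained although $Z_j$ dominates the statistics of a rejected set. A procedure is *congruent* if the number $N_{\rm inc}$ of incongruous decisions is always zero.

If lfdr-values produce no incongruous results in the sense of Sun et al. (2023), then thresholding them at any data-dependent level gives a congruent procedure.

## 3 The Price of Congruence and Extensions

### 3.1 Matching Bounds

We begin with a bivariate example that shows the mechanism, and then treat general $K$.

#### 3.1.1 An example for $K=2$

Let the correlation be $\rho>0$. Fix $\beta\in(0,1)$, a small $\delta>0$, and $L\ge(1-\rho^2)^{-1/2}$. Put $\ell^2=2(1+\delta)(1-\rho^2)\beta\log J$. A fraction $J^{-\beta}$ of the sets have means $\ell(\pm1,\pm L)$, one half have means $\ell(0,\pm L)$, and the rest have mean zero. The counts below ignore factors $J^{o(1)}$.

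A null with mean $\ell(0,L)$ needs noise near $\ell(1,0)$ to resemble an alternative with mean $\ell(1,L)$. About $J^{1-(1+\delta)\beta}$ nulls have such noise. This is negligible beside the $J^{1-\beta}$ alternatives, so the alternatives can be recovered.

Noise near $\ell(1,\rho)$ is much more common. It moves about $J^{1-(1+\delta)(1-\rho^2)\beta}$ nulls to the vicinity of $\ell(1,L+\rho)$. For small $\delta$, these nulls far outnumber the alternatives. They are easy to recognize, because their second statistic is too large. However, many of them dominate the alternatives, so a congruent procedure must reject both groups or neither.

Only alternatives with equal signs are affected, so half of the power is lost.

#### 3.1.2 General $K\ge2$

For $s\in\mathcal H_a$, define

$$
Q(d)=\min_{\sigma\in\mathcal H_a}\|\sigma\circ d\|^2,\qquad
R_s=\sup_{0\le d\le w,\ w\ne0}\frac{Q(d)}{\|s\circ w\|^2}. \tag{1}
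$$

The vector $d$ is a gap between alternative and null magnitudes, and $Q(d)$ is the separation available to an unrestricted procedure. The vector $w$ is a noise displacement that makes the null dominate the alternative. In the example, $d=(1,0)^T$ and $w=(1,\rho)^T$. Let

$$
R=\max_{s\in\mathcal H_a}R_s,\qquad F(t)=\frac{|\{s\in\mathcal H_a:R_s\le t\}|}{|\mathcal H_a|},
$$

and let $F(t-)$ be the same proportion with strict inequality.

**Theorem 1.** *Fix $\Sigma$, $t\ge1$, and $\beta\in(0,1)$. There is a resolvable csmGmm with $\tau\asymp J^{-\beta}$ that has the following properties.*

*(i) At the original sample size, the data-driven procedure of Section 4 has power tending to one for any nominal levels $q_J\in[1/\log J,1)$.*

*(ii) At relative sample size $t$, uniformly over congruent procedures,*

$$
\mathrm{Power}\le F(t)+\{1-F(t)\}\,\mathrm{FDR}+o(1).
$$

The FDR term accounts for procedures that occasionally reject a list consisting almost entirely of nulls. The sets used in the proof have all coordinates of order $(\log J)^{1/2}$. The bound therefore persists if congruence is required only among sets whose statistics all exceed a fixed cutoff in absolute value.

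The next theorem shows that there is no worse model, even among those with infinite support.

**Theorem 2.** *Fix $\Sigma$ and $t\ge1$. For every resolvable model there are congruent procedures at relative sample size $t$, depending on $G$, with $\mathrm{FDR}\to0$ and $\liminf\mathrm{Power}\ge F(t-)$.*

Thus $F(t)$ is the exact worst-case power at vanishing FDR whenever $t$ is not one of the finitely many values $R_s$. Full power is guaranteed for $t>R$ and can fail for $t<R$. We call $R$ the *price of congruence*.

### 3.2 Correlation Within Sets

For a nonempty proper subset $T$ of $\{1,\dots,K\}$, let $\rho_T$ be the first canonical correlation between the noise coordinates in $T$ and those outside $T$. Let $\rho_*=\max_T\rho_T$.

**Theorem 3.** *(i) If $s_ks_lr_{kl}>0$ for some $k\ne l$, then $R_s\ge1/(1-r_{kl}^2)$. If there is no such pair, then $R_s=1$.*

*(ii) For every $\Sigma$,*

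$$
R\le\frac1{1-\rho_*^2}.
$$

*Equality holds if all partial correlations are nonnegative. For pleiotropy with $K\le3$, equality holds for every $\Sigma$.*

For pleiotropy, part (i) gives $R=1$ if and only if $\Sigma=I_K$. Independence, the case covered by Theorem 1 of Sun et al. (2023), is therefore the only case with no worst-case cost.

For replication, $R_{\mathbf 1}=R_{-\mathbf 1}$, so the worst-case power jumps from zero to one at $R$.

### 3.3 Pleiotropy Under Arbitrary Correlation

We next ask what can be guaranteed from the number of traits alone.

**Theorem 4.** *For pleiotropy, with the minimum taken over positive definite $K\times K$ correlation matrices,*

$$
\min_\Sigma F(t)=
\begin{cases}
0,&1\le t<1/\sin^2(\pi/K),\\
2^{1-K},&t\ge1/\sin^2(\pi/K).
\end{cases}
$$

The threshold is $1$ for two traits, $4/3$ for three, $2$ for four, and approximately $K^2/\pi^2$ for large $K$. Below it, there are resolvable models in which every congruent procedure with vanishing FDR has vanishing power. Above it, one sign configuration and its negative can always be recovered. No fixed increase in sample size guarantees more over all $\Sigma$.

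### 3.4 Allowing Some Incongruous Decisions

An analyst might accept a few incongruous decisions in exchange for consistency. When $R>1$, the number required can exceed the number of discoveries by a power of $J$.

**Theorem 5.** *Suppose $R>1$ and $t=1$. Fix $\beta\in(0,1)$ and $\eta>0$.*

*(i) There is a resolvable csmGmm with $\tau\asymp J^{-\beta}$ in which every consistent sequence of procedures has $N_{\rm inc}\ge J^{1-\beta/R-\eta}$ with probability tending to one.*

*(ii) Every resolvable model with $\tau\asymp J^{-\beta}$ admits a consistent sequence with $E(N_{\rm inc})=O(J^{1-\beta/R+\eta})$.*

### 3.5 Relaxing the Ordering Constraint

Sun et al. (2023) use (C2) to make the lfdr monotone. The same constraint is needed to keep the price finite.

**Theorem 6.** *Fix any $\Sigma$, including $I_K$, and fix $t\ge1$ and $\eta>0$. There is a finitely supported sequence $G_J$ that satisfies (C1) and (C3), and has $|\nu|\le(1+\eta)|\theta|$ for all null and alternative support points $\nu$ and $\theta$, such that the following holds. The conclusion of Theorem 1(i) is true, while every congruent procedure at relative sample size $t$ has $\mathrm{Power}\le\mathrm{FDR}+o(1)$.*

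## 4 A Data-Driven Benchmark

The lower bounds would matter less if only an oracle could outperform congruent procedures. We now give a procedure that does so using only $\Sigma$ and the data.

Let $U_k(x)=x-x_k\Sigma e_k$. Since $\langle x,\Sigma e_k\rangle=x_k$ and $\|\Sigma e_k\|=1$,

$$
\|x\|^2=x_k^2+\|U_k(x)\|^2. \tag{2}
$$

Given $\theta_j$, the residual $U_k(Z_j)$ is uncorrelated with $Z_{jk}$ and hence independent of it.

For each $k$, group the vectors $U_k(Z_1),\dots,U_k(Z_J)$ by the half-open unit cubes of the integer lattice. Let $N_k$ be the number of occupied cubes. Let $n_{jk}$ be the number of these vectors in the cube containing $U_k(Z_j)$. With $p_{jk}=2\Phi(-|Z_{jk}|)$, where $\Phi$ is the standard normal distribution function, set

$$
W_j=K\max_k N_k\,n_{jk}\,p_{jk}
$$

if $\operatorname{sign}(Z_j)\in\mathcal H_a$, and set $W_j=\infty$ otherwise.

For a nominal level $q$, let $h_J=\sum_{m=1}^J1/m$ and $c_m=qm/h_J$. Let $\hat m$ be the largest $m\in\{0,\dots,J\}$ such that at least $m$ scores satisfy $W_j\le c_m$. The *stratified procedure* rejects the sets with $W_j\le c_{\hat m}$.

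**Proposition 1.** *For every $J$ and all fixed $\theta_1,\dots,\theta_J\in\mathbb R^K$, the stratified procedure has $\mathrm{FDR}\le q$.*

The ingredients are known. They are conditioning on Gaussian residuals (Fithian and Lei 2022), weighting of p-values (Genovese et al. 2006), and the correction of Benjamini and Yekutieli (2001), which needs validity only on average (Armstrong 2022). The procedure loses logarithmic factors and is intended as an asymptotic benchmark.

## 5 Application to Equicorrelated Designs

Suppose all correlations equal $\rho\in(0,1)$. Every partial correlation is then $r=\rho/\{1+(K-2)\rho\}>0$. For $|T|=m$, the canonical variables are the two group sums, so

$$
\rho_T^2=\frac{m(K-m)\rho^2}{\{1+(m-1)\rho\}\{1+(K-m-1)\rho\}}.
$$

Theorem 3 gives, for both designs,

$$
R=1+\frac{\lfloor K^2/4\rfloor\,\rho^2}{(1-\rho)\{1+(K-1)\rho\}}. \tag{3}
$$

For fixed $\rho$, the price grows linearly in $K$.

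**Table 1.** The price of congruence, computed from Equation (3).

| $\rho$ | $K=2$ | $K=3$ | $K=5$ | $K=10$ | $K=20$ |
|---|---|---|---|---|---|
| 0.1 | 1.01 | 1.02 | 1.05 | 1.15 | 1.38 |
| 0.3 | 1.10 | 1.16 | 1.35 | 1.87 | 2.92 |
| 0.5 | 1.33 | 1.50 | 2.00 | 3.27 | 5.76 |
| 0.8 | 2.78 | 3.46 | 5.57 | 10.76 | 20.75 |

The correlated simulation of Sun et al. (2023) uses two outcomes with correlation $0.1$. At that correlation the price is only about one percent. By contrast, comparing $K$ case groups with one shared control group, all of equal size, gives $\rho=1/2$. With ten such studies, the worst-case replication power of congruent procedures is zero until the sample size has grown by a factor of $36/11\approx3.27$.

For pleiotropy with $K=2$, we have $F(t)=1/2$ for $1\le t<1/(1-\rho^2)$. With $K\ge3$, every configuration has two equal signs, so Theorem 3(i) gives $F(t)=0$ for $1\le t<1/(1-r^2)$. Any positive common correlation among three traits can therefore cause a complete loss of power, although the range of sample sizes affected is narrow when $\rho$ is small.

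## 6 Discussion

The congruence guarantee of the csmGmm cannot be extended to correlated pleiotropy studies without a worst-case loss of power, even when the symmetry and ordering constraints hold exactly. The same is true for replication when some partial correlation is positive. The cost in sample size is small for a few weakly correlated statistics and grows with dimension and correlation. It depends only on $\Sigma$ and the design, so it can be assessed before a density model is fitted.

Our results are asymptotic and describe the worst case. The examples have effect magnitudes concentrated at finitely many values, as the csmGmm assumes, and other effect distributions may incur smaller losses. The extreme correlation matrices in Theorem 4 are nearly singular. The procedures in Theorems 2 and 5(ii) use $G$, and we have not shown that a data-driven congruent procedure attains $F(t)$. Dependence between sets and the behavior at $t=R_s$ also remain to be studied.

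## Supplementary Material

By (2), $|x_k|\le\|x\|$ and $\|U_k(x)\|\le\|x\|$. Also $\|\varepsilon_j\|^2\sim\chi^2_K$, and (C3) gives $J_a/(J\tau)\to1$ in probability. We use these facts throughout.

### S1 Proof of Proposition 1

If set $j$ is null and $W_j<\infty$, then $\theta_{jk}Z_{jk}\le0$ for some $k$. Otherwise we would have $\operatorname{sign}(\theta_j)=\operatorname{sign}(Z_j)\in\mathcal H_a$.

Conditioning on $U_k(Z_1),\dots,U_k(Z_J)$ fixes $N_k$ and $n_{jk}$ and leaves the law of $Z_{jk}$ unchanged. The conditional probability of $\{\theta_{jk}Z_{jk}\le0,\ p_{jk}\le y\}$ is therefore at most $y$. Since $\sum_j1/n_{jk}=N_k$,

$$
H(x):=\sum_{j\text{ null}}\Pr(W_j\le x)\le\sum_{k=1}^K E\sum_{j=1}^J\frac{x}{KN_kn_{jk}}=x.
$$

If a set with $c_{m-1}<W_j\le c_m$ is rejected, then there are at least $m$ rejections. Summation by parts gives

$$
\mathrm{FDR}\le\sum_{m=1}^J\frac{H(c_m)-H(c_{m-1})}{m}
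=\sum_{m=1}^{J-1}\frac{H(c_m)}{m(m+1)}+\frac{H(c_J)}J\le q.\qquad\square
$$

### S2 The Least Favorable Models

Let $\mathcal D$ be a finite nonempty set of vectors $d$ with $d_1=1$. Then $Q(d)\ge1$ for each $d\in\mathcal D$. Put $\bar Q=\max_{d\in\mathcal D}Q(d)$. Choose $L\ge\bar Q^{1/2}$ with $L>d_k$ for all $d\in\mathcal D$ and $k\ge2$. For $\beta\in(0,1)$ and $\delta>0$, define

$$
\mu=(1,L,\dots,L)^T,\quad b=\frac{(1+\delta)\beta}{\bar Q},\quad \ell=(2b\log J)^{1/2},\quad \gamma_d=\beta\Big\{1-\frac{Q(d)}{\bar Q}\Big\}.
$$

For large $J$, let

$$
|\theta_j|=
\begin{cases}
\ell\mu&\text{with probability }J^{-\beta},\\
\ell(\mu-d)&\text{with probability }J^{-\gamma_d}/(2|\mathcal D|),\quad d\in\mathcal D,\\
0&\text{otherwise},
\end{cases}
\tag{4}
$$

and attach independent uniform signs to the coordinates.

The last two cases are null, because their first coordinate is zero. Thus $\tau=2^{-K}|\mathcal H_a|J^{-\beta}$, and (C1) and (C3) hold. If every $d\in\mathcal D$ is nonnegative, then (C2) holds with $a=\ell\mu$. If every pattern of zeros is required to occur, each missing pattern can be added with nonzero magnitudes $\ell\mu_k$ and probability $J^{-2}$. This changes the law of the data by $O(1/J)$ in total variation.

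The form of the Gaussian density gives, for fixed $c\ge0$,

$$
\Pr\{\|\varepsilon_j\|\ge c\ell-o(\ell)\}\le J^{-bc^2+o(1)}, \tag{5}
$$

$$
\Pr(\|\varepsilon_j-x_J\|\le1)\ge J^{-bc^2-o(1)}\quad\text{if }\|x_J\|=c\ell+o(\ell). \tag{6}
$$

Call set $j$ *typical* if $\|\varepsilon_j\|\le\ell^{1/2}$. All but a proportion $o_P(1)$ of the alternatives are typical.

**Lemma 1.** *Under (4) at $t=1$, the stratified procedure has power tending to one for any $q_J\in[1/\log J,1)$. With $q_J=1/\log J$, it is consistent.*

*Proof.* Condition on $\theta_1=\ell s\circ\mu$ with $s\in\mathcal H_a$, and on a typical value of $\varepsilon_1$. The estimates below are uniform in that value.

We have $p_{1k}\le J^{-b\mu_k^2+o(1)}$. With probability tending to one, $\|Z_j\|\le\log J$ for all $j$, and then $N_k=O\{(\log J)^K\}$ for all $k$. For $k\ge2$, the bounds $n_{1k}\le J$ and $bL^2\ge(1+\delta)\beta$ give

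$$
n_{1k}p_{1k}\le J^{1-\beta-\delta\beta+o(1)}.
$$

For $k=1$, consider a support point $\ell\nu$ with probability at most $J^{-\gamma}$. A set $i\ne1$ with this mean can share the cube of set 1 only if

$$
\|\varepsilon_i\|\ge\ell\|U_1(s\circ\mu-\nu)\|-\ell^{1/2}-O(1).
$$

By (5), the expected contribution of these sets to $n_{11}p_{11}$ is at most $J^{1-\xi+o(1)}$, where

$$
\xi=\gamma+b\{1+\|U_1(s\circ\mu-\nu)\|^2\}.
$$

When $\nu_1=0$, identity (2) gives $\xi=\gamma+b\|s\circ\mu-\nu\|^2$. We check that $\xi>\beta$ in every case.

- If $|\nu|=\mu$, take $\gamma=\beta$. Then $\xi\ge\beta+b$.
- If $\nu=0$, take $\gamma=0$. Then $\xi\ge bL^2\ge(1+\delta)\beta$.
- If $|\nu|=\mu-d$, take $\gamma=\gamma_d$. Either $s\circ\mu-\nu=s\circ d$, or some $\nu_k$ with $k\ge2$ has sign $-s_k$, in which case $\|s\circ\mu-\nu\|\ge L$. Both possibilities give $\|s\circ\mu-\nu\|^2\ge Q(d)$. Hence $\xi\ge\beta+\delta\beta Q(d)/\bar Q$.

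Set 1 itself contributes $p_{11}\le J^{-b+o(1)}$. Also $\operatorname{sign}(Z_1)=s$ for large $J$. By Markov's inequality, there is $c>0$ such that $W_1\le J^{1-\beta-c}$ with probability tending to one.

It follows that all but $o_P(J\tau)$ alternatives have $W_j\le J^{1-\beta-c}$. For $m=\lfloor J\tau/2\rfloor$ and large $J$, this bound is below $c_m=q_Jm/h_J$. Thus, with probability tending to one, $\hat m\ge m$ and all these alternatives are rejected. Consistency follows from Proposition 1. $\square$

**Lemma 2.** *Consider (4) at relative sample size $t\ge1$. Let $s\in\mathcal H_a$, $d\in\mathcal D$, and $w\ge d$ satisfy*

$$
\kappa:=\frac{\beta}{\bar Q}\{Q(d)-(1+\delta)t\|s\circ w\|^2\}>0.
$$

*Fix $\kappa'\in(0,\kappa)$. With probability tending to one, there are at least $J^{1-\beta+\kappa'}$ null sets that each dominate every typical alternative with sign $s$.*

*Proof.* Put $y_J=\sqrt t\,\ell\mu+\ell^{1/2}\mathbf 1$. For large $J$, every typical alternative with sign $s$ satisfies $0<s\circ Z_j\le y_J$.

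Suppose that $\theta_i=\ell s\circ(\mu-d)$ and

$$
\big\|\varepsilon_i-s\circ\{\sqrt t\,\ell w+(\ell^{1/2}+1)\mathbf 1\}\big\|\le1.
$$

Then set $i$ is null, and $s\circ Z_i\ge\sqrt t\,\ell(\mu-d+w)+\ell^{1/2}\mathbf 1\ge y_J$. The number of such sets is binomial. By (6), its mean is at least

$$
J^{1-\gamma_d-tb\|s\circ w\|^2-o(1)}=J^{1-\beta+\kappa-o(1)}.
$$

Chebyshev's inequality completes the proof. $\square$

### S3 Proof of Theorem 1

Let $\mathcal B=\{s\in\mathcal H_a:R_s>t\}$. For each $s\in\mathcal B$, choose $0\le d^s\le w^s$ with $Q(d^s)>t\|s\circ w^s\|^2$. Adding a small positive multiple of $e_1$ to both vectors preserves these inequalities. After rescaling, we may therefore assume $d^s_1=1$. Choose $\delta>0$ such that $Q(d^s)>(1+\delta)t\|s\circ w^s\|^2$ for all $s\in\mathcal B$.

Use model (4) with $\mathcal D=\{d^s:s\in\mathcal B\}$. If $\mathcal B$ is empty, use $\mathcal D=\{e_1\}$; part (ii) is then trivial. Lemma 1 gives part (i) and resolvability.

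By Lemma 2 and the law of large numbers, there are $\kappa'>0$ and events $\mathcal E_J$ with probability tending to one on which:

- the conclusion of Lemma 2 holds for every $s\in\mathcal B$;
- $J_a\le2J^{1-\beta}$;
- at most $\{F(t)+o(1)\}J_a$ alternatives are atypical or have sign outside $\mathcal B$.

These events do not depend on the procedure.

Fix a congruent procedure, and let $\mathcal A$ be the event that it rejects a typical alternative with sign in $\mathcal B$. On $\mathcal A\cap\mathcal E_J$, congruence forces $V\ge J^{1-\beta+\kappa'}$, so the false discovery proportion is at least $1-2J^{-\kappa'}$. Hence $\Pr(\mathcal A)\le\mathrm{FDR}+o(1)$. On $\mathcal A^c\cap\mathcal E_J$, we have $S\le\{F(t)+o(1)\}J_a$. Therefore

$$
\mathrm{Power}\le\Pr(\mathcal A)+F(t)\{1-\Pr(\mathcal A)\}+o(1)\le F(t)+\{1-F(t)\}\mathrm{FDR}+o(1).\qquad\square
$$

### S4 Proof of Theorem 2

Let $A=\{z:\mathrm{lfdr}(z)<1/2\}$, where $\mathrm{lfdr}(z)=\Pr(j\text{ is null}\mid Z_j=z)$ is computed under $G$ at $t=1$. Write $P_x$ for the law $N(x,\Sigma)$. Let $G_0$ and $G_a$ be the restrictions of $G$ to null and alternative means.

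**Lemma 3.** *In a resolvable model,*

$$
\zeta_J:=\frac1\tau\Big\{\int P_\nu(A)\,dG_0(\nu)+\int P_\theta(A^c)\,dG_a(\theta)\Big\}\to0.
$$

*Proof.* For a consistent sequence, $S/(J\tau)\to1$ and $V/(J\tau)\to0$ in probability. Modify the sequence to reject nothing whenever it would reject more than $2J\tau$ sets. This happens with probability tending to zero.

After the modification, $(V+J_a-S)/(J\tau)$ tends to zero in probability and is bounded by $2+J_a/(J\tau)$. That bound has bounded second moment, so $E(V+J_a-S)=o(J\tau)$.

The sets are independent, so rejecting exactly when $Z_j\in A$ minimizes the expected number of misclassifications among all procedures. The minimum is $J\tau\zeta_J$. $\square$

**Lemma 4.** *Consider a resolvable model, $t\ge1$, and $\alpha\in(0,1]$. There are open sets $C_s$, $s\in\mathcal H_a$, depending on $J$, with the following properties at relative sample size $t$. Here $B_s=\{y:x\preceq y\text{ for some }x\in C_s\}$.*

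*(i) $\Pr\{Z_j\in C_s\mid\operatorname{sign}(\theta_j)=s\}\to1$ for every $s$.*

*(ii) $\Pr(j\text{ is null},\ Z_j\in B_s)=o(\tau^\alpha)$ whenever $\alpha R_s<t$.*

*Proof.* Let $\Gamma$ consist of the vectors $\theta$ such that $\operatorname{sign}(\theta)\in\mathcal H_a$, $|\theta|\ge a$, and $P_{\sigma\circ|\theta|}(A)\ge1/2$ for every $\sigma\in\mathcal H_a$. By (C1), the sign of an alternative is uniform on $\mathcal H_a$ given its magnitude. Hence

$$
G_a(\Gamma^c)\le2|\mathcal H_a|\zeta_J\tau. \tag{7}
$$

In particular, $\Gamma$ is nonempty for large $J$. Define

$$
D(\nu)=\min_{\sigma\in\mathcal H_a}\ \inf_{\theta\in\Gamma}\|\theta-\sigma\circ\nu\|.
$$

By the Neyman–Pearson lemma, $P_\theta(A)\ge1/2$ implies $P_x(A)\ge\Phi(-\|\theta-x\|)$ for every $x$. Thus $\Phi\{-D(\nu)\}\le\sum_{\sigma\in\mathcal H_a}P_{\sigma\circ\nu}(A)$. In both designs $\mathcal H_a$ is a group under $\circ$, and $G_0$ is invariant under this group. Therefore

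$$
\int\Phi\{-D(\nu)\}\,dG_0(\nu)\le|\mathcal H_a|\zeta_J\tau. \tag{8}
$$

For a radius $\lambda>0$, let $C_s$ be the set of $x$ with sign $s$ such that $\|x-\sqrt t\,\theta\|<\lambda$ for some $\theta\in\Gamma$ with sign $s$. Both $C_s$ and $B_s$ are open.

Suppose that $|\nu|\le a$ and $\sqrt t\,\nu+v\in B_s$. Then $\sqrt t\,\nu+v$ dominates a point $\sqrt t\,\theta+u$ of sign $s$, where $\theta\in\Gamma$ has sign $s$ and $\|u\|<\lambda$. Put

$$
d=s\circ(\theta-\nu),\qquad w=s\circ(v-u)/\sqrt t.
$$

We have $d\ge0$ because $|\nu|\le a\le|\theta|$, and domination gives $w\ge d$.

For $\sigma\in\mathcal H_a$, we have $\sigma\circ d=\sigma\circ|\theta|-(\sigma\circ s)\circ\nu$, with $\sigma\circ|\theta|\in\Gamma$ and $\sigma\circ s\in\mathcal H_a$. Hence $Q(d)\ge D(\nu)^2$. Definition (1) now gives $D(\nu)^2\le R_s\|v-u\|^2/t$, so

$$
\|v\|\ge(t/R_s)^{1/2}D(\nu)-\lambda.
$$

Suppose $t/R_s>\alpha$. As $x\to\infty$, the logarithm of $\Pr\{\|\varepsilon_j\|\ge(t/R_s)^{1/2}x-\lambda\}$ is asymptotic to $-tx^2/(2R_s)$, whereas $\log\Phi(-x)^\alpha$ is asymptotic to $-\alpha x^2/2$. There is therefore a finite constant $c(\lambda)$, not depending on $J$ or $\nu$, such that

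$$
P_{\sqrt t\nu}(B_s)\le c(\lambda)\,\Phi\{-D(\nu)\}^\alpha.
$$

The measure $G_0$ has mass at most one. Hölder's inequality and (8) give

$$
\Pr(j\text{ is null},\ Z_j\in B_s)\le c(\lambda)\,(|\mathcal H_a|\zeta_J\tau)^\alpha.
$$

By Lemma 3, we may take $\lambda=\lambda_J\to\infty$ slowly enough that $c(\lambda_J)\zeta_J^\alpha\to0$. This proves (ii).

An alternative with sign $s$ falls in $C_s$ if $\theta_j\in\Gamma$ and $\|\varepsilon_j\|<\min(\lambda_J,\min_k|\theta_{jk}|)$. Part (i) follows from (7) and (C3). $\square$

We now prove Theorem 2. If $F(t-)=0$, reject nothing. Otherwise apply Lemma 4 with $\alpha=1$, and reject when $Z_j\in\bigcup_{s:R_s<t}B_s$. This procedure is congruent because $\preceq$ is transitive. Part (ii) gives $V=o_P(J\tau)$, and part (i) gives $S\ge\{F(t-)-o_P(1)\}J\tau$. Hence $\mathrm{FDR}\to0$ and $\liminf\mathrm{Power}\ge F(t-)$. $\square$

### S5 Proof of Theorem 3

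(i) Taking $d=w=e_1$ shows that $R_s\ge1$. If $s_ks_l\Omega_{kl}<0$, take $d=e_k$ and $w=e_k+(|\Omega_{kl}|/\Omega_{ll})e_l$. Then $Q(d)=\Omega_{kk}$ and $\|s\circ w\|^2=\Omega_{kk}(1-r_{kl}^2)$, which gives the stated bound.

If every $s_ks_l\Omega_{kl}$ is nonnegative, then $0\le d\le w$ implies $Q(d)\le\|s\circ d\|^2\le\|s\circ w\|^2$. Thus $R_s=1$.

(ii) Let $x_T$ be $x$ with the coordinates outside $T$ set to zero, and let $\Lambda_T=\max_{x\ne0}\|x_T\|^2/\|x\|^2$. If the coordinates in $T$ are fixed at $y$, the minimum of $\|x\|^2$ is $y^T\Sigma_{TT}^{-1}y$. Thus $\Lambda_T$ is the largest eigenvalue of

$$
\Omega_{TT}\Sigma_{TT}=\big(I-\Sigma_{TT}^{-1}\Sigma_{TT^c}\Sigma_{T^cT^c}^{-1}\Sigma_{T^cT}\big)^{-1},
$$

which is $1/(1-\rho_T^2)$.

The convex function $d\mapsto\|s\circ d\|^2$ attains its maximum over the box $0\le d\le w$ at a vertex $w_T$, where $T$ may be empty or the full index set. Since $Q(d)\le\|s\circ d\|^2$, we obtain $R_s\le1/(1-\rho_*^2)$.

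Now suppose that $\Omega_{kl}\le0$ for all $k\ne l$, and let $T$ attain $\rho_*$. Let $c$ be the maximum of $|\langle y,z\rangle|/(\|y\|\|z\|)$ over nonzero $y$ supported on $T$ and nonzero $z$ supported on $T^c$. Minimizing $\|y+z\|^2$ over the scale of $z$ shows that $\Lambda_T=1/(1-c^2)$.

Replacing $y$ and $z$ by $|y|$ and $|z|$ does not increase their norms and does not decrease $|\langle y,z\rangle|$. We may therefore take $y,z\ge0$ with unit norms and $\langle y,z\rangle=-c$. Set $d=y$ and $w=y+cz$. Then $\|w\|^2=1-c^2$. Also $Q(d)=1$, because $\|\sigma\circ y\|\ge\|y\|$ for every $\sigma$ and $\mathbf 1\in\mathcal H_a$. Hence $R_{\mathbf 1}\ge\Lambda_T=1/(1-\rho_*^2)$.

Finally, consider pleiotropy with $K\le3$. One side of each split is a single coordinate, so $1/(1-\rho_*^2)=\max_k\Omega_{kk}$. For a maximizing $k$, take $d=e_k$ and $w=|\Sigma e_k|$, and choose $s$ with $s\circ w=\Sigma e_k$. The ratio in (1) is then $\Omega_{kk}$. $\square$

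### S6 Proof of Theorem 4

We use the theorem of Jiang and Polyanskii (2017) in the form given by Ortega-Moreno (2021, Theorem 1.3). If $x_1,\dots,x_K$ are unit vectors in a real Hilbert space, then some unit vector $v$ satisfies $|\langle v,x_k\rangle|\ge\sin\{\pi/(2K)\}$ for all $k$.

*A bound for every $\Sigma$.* Apply this theorem to $x_k=e_k/\|e_k\|$, and let $s_k=\operatorname{sign}\langle v,e_k\rangle$. For every $y\ge0$,

$$
\langle v,s\circ y\rangle\ge\sin\Big(\frac\pi{2K}\Big)\sum_ky_k\|e_k\|\ge\sin\Big(\frac\pi{2K}\Big)\|s\circ y\|.
$$

Thus a nonzero $s\circ y$ makes an angle of at most $\pi/2-\pi/(2K)$ with $v$. Any two such vectors make an angle of at most $\pi-\pi/K$ with each other.

For $0\le d\le w$, put $g=\|s\circ d\|$ and $g'=\|s\circ(w-d)\|$. Then

$$
\|s\circ w\|^2\ge g^2+g'^2-2gg'\cos(\pi/K)\ge g^2\sin^2(\pi/K)\ge Q(d)\sin^2(\pi/K).
$$

Hence $R_s=R_{-s}\le1/\sin^2(\pi/K)$, and $F(t)\ge2^{1-K}$ whenever $t\ge1/\sin^2(\pi/K)$.

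For the two examples, we specify a positive definite matrix $M$ and let $\Sigma$ be the correlation matrix associated with $M^{-1}$. Then $r_{kl}=-M_{kl}/(M_{kk}M_{ll})^{1/2}$.

*An example with $F(t)\le2^{1-K}$.* Take $M=\mathbf 1\mathbf 1^T+\delta I_K$ with $\delta>0$. Every $s\ne\pm\mathbf 1$ has two opposite signs, so Theorem 3(i) gives $R_s\ge\{1-(1+\delta)^{-2}\}^{-1}$. This exceeds any given $t$ when $\delta$ is small.

*An example with $F(t)=0$.* The first range of $t$ in the theorem is empty for $K=2$, so let $K\ge3$. Take

$$
M_{kl}=\cos\{\pi(k-l)/K\}+\delta\,1(k=l).
$$

This is the Gram matrix of $K$ planar unit vectors plus $\delta I_K$, so it is positive definite. With $c=\cos(\pi/K)/(1+\delta)>0$, we have $r_{k,k+1}=-c$ for $k<K$ and $r_{1K}=c$.

For any $s$, either $s_k\ne s_{k+1}$ for some $k$, or $s_1=s_K$. In both cases Theorem 3(i) gives $R_s\ge1/(1-c^2)$. This tends to $1/\sin^2(\pi/K)$ as $\delta\to0$. Thus, for any $t<1/\sin^2(\pi/K)$, a sufficiently small $\delta$ gives $F(t)=0$. $\square$

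### S7 Proof of Theorem 5

(i) As in Section S3, choose $s$ and $0\le d\le w$ with $d_1=1$ and $Q(d)/\|s\circ w\|^2$ close to $R$. Use model (4) with $\mathcal D=\{d\}$ and small $\delta$. It is resolvable by Lemma 1.

At $t=1$, the constant $\kappa$ of Lemma 2 can be made arbitrarily close to $\beta(1-1/R)>0$. We may therefore choose $\kappa'\in(0,\kappa)$ with $1-\beta+\kappa'>1-\beta/R-\eta$.

With probability tending to one, a consistent procedure rejects a typical alternative with sign $s$. Each null that dominates this alternative is either a false rejection or an incongruous decision. By Lemma 2, $V+N_{\rm inc}\ge J^{1-\beta+\kappa'}$ with probability tending to one. Consistency gives $V=o_P(J^{1-\beta})$, and the claim follows.

(ii) Choose $\alpha\in(0,1/R)$ with $\alpha\beta>\beta/R-\eta$. Apply Lemma 4 at $t=1$, and reject when $Z_j\in A\cap\bigcup_sC_s$. Lemmas 3 and 4(i) show that this procedure is consistent. Every incongruous decision has $Z_j\in\bigcup_sB_s$. By Lemma 4(ii),

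$$
E(N_{\rm inc})\le J\tau+o(J\tau^\alpha)=O(J^{1-\beta/R+\eta}).\qquad\square
$$

### S8 Proof of Theorem 6

Choose $\Delta>(2t\Omega_{11})^{1/2}$, and set $d=e_1-\Delta e_2$ and $w=e_1$. Use (4) with $\mathcal D=\{d\}$, $\delta=1$, any $\beta\in(0,1)$, and $L\ge\max(\bar Q^{1/2},\Delta/\eta)$.

The only null magnitude that exceeds the corresponding alternative magnitude is $\ell(L+\Delta)$, which is at most $(1+\eta)\ell L$. Lemmas 1 and 2 do not require $d\ge0$, and Lemma 1 gives the claim for the stratified procedure.

For every $s\in\mathcal H_a$,

$$
Q(d)\ge\Delta^2>2t\Omega_{11}=(1+\delta)t\|s\circ w\|^2.
$$

Thus Lemma 2 applies to every sign configuration. The argument of Section S3, with $\mathcal B=\mathcal H_a$ and zero in place of $F(t)$, gives $\mathrm{Power}\le\mathrm{FDR}+o(1)$. $\square$
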